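\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\underline{1}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Stability of linear DC microgrids on time-varying resistive networks: an exact criterion and a converse passivity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers DC microgrids assembled from finitely many types of linear time-invariant, controllable and detectable units, a unit being a converter or a group of communicating converters. Any number of copies may be joined by a resistive network whose line and load conductances vary in time, with no prescribed limit on their size or rate. It is proved that none of these microgrids has exponentially growing voltages if and only if there is one exponent $p\in[1,\infty]$ such that no unit, when fed through equal resistors, amplifies the $L^p$ norm of the voltage. The case $p=2$ is passivity, and every other exponent is needed for some unit. However, if one type shares current exactly among converters that each hold less than half of its total rating, then passivity of all the types is necessary, whatever the linear control law. For distributed cooperative droop control of three or more heterogeneous converters, the criterion reduces to three explicit conditions. For identical converters, the exact gain limit over all connected unit-weight communication graphs of bounded degree is also obtained.
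\end{abstract}

\section{Introduction}
The network of a DC microgrid changes during operation. Loads fluctuate, lines are switched, and converters are plugged in and out. The controllers, usually a primary droop loop and a secondary loop \cite{Guerrero}, have to keep the system stable without knowing the network or the number of devices on it.

In \cite{Xiang}, Xiang, Wang, Li and Wei studied droop control with a distributed PI loop for current sharing, and gave two sufficient conditions for semistability when the conductance matrix $Y$ is constant. They observed that heterogeneity affects stability, and they left open the case of a general time-varying $Y$, where eigenvalues no longer decide the question. In \cite{Tucci}, a related scheme is proved stable for constant networks under equal ratings or a commutation condition, and an unstable example is given when neither holds.

The main tool for obtaining guarantees that do not depend on the network is passivity, or a quadratic energy function. It has been used for voltage control \cite{NahataZIP}, for current sharing \cite{Trip,NahataCS}, and for recent decentralized stability criteria \cite{Sun}. These results are sufficient conditions. Practical controllers often fail to be passive, which has motivated relaxed certificates, for instance for AC grids in \cite{Gorbunov}. A designer therefore needs to know what is actually required of a device.

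Converse passivity theorems \cite{Colgate,Khong,KhongKao} do not settle this, since they let the environment range over a full class of passive dynamical systems. A network of resistors is far more restricted. It stores no energy, has no transformers or gyrators, and moves charge only from higher to lower voltage. Indeed, diffusive coupling is known to preserve contraction in $\ell_p$ norms with $p\ne2$ \cite{Aminzare}. The exactness result closest in spirit to ours is \cite{Kharitenko}, where the Zames--Falb test for slope-restricted nonlinearities is shown to be necessary for a gain bound that is uniform in the number of copies of the plant.

This paper gives the exact requirement for linear units when the number of units is arbitrary and both lines and loads may vary freely.
\begin{itemize}
\item Stability holds if and only if all the unit types are $L^p$-passive, in a sense defined below, for one common $p\in[1,\infty]$ (Theorem \ref{main}). Either the voltages obey a bound that is uniform over all sizes and networks, or some finite microgrid on a periodic network is exponentially unstable.
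\item Passivity is not necessary in general, and no exponent can be omitted (Theorem \ref{sharp}). It becomes necessary as soon as one type shares current exactly and none of its converters holds half of its total rating or more (Theorem \ref{converse}). The threshold of one half is exact.
\item For the controller of \cite{Xiang} with at least three converters, the criterion is explicit in all the heterogeneous parameters (Theorem \ref{cluster}). For identical converters, which are semistable on every constant loaded network, a finite gain limit appears even with a single connected communication graph (Theorem \ref{connected}).
\end{itemize}

The necessity proof uses an idea from quantum information theory. Aubrun and Nechita \cite{Aubrun} showed that strict inequalities between all the $\ell_p$ norms of two vectors imply weak majorization between suitable tensor powers, and Turgut \cite{Turgut} built the related catalysts from polynomials with positive coefficients. Here rescaled copies of a unit act as the catalyst, and majorization is what allows resistors to carry the required currents.

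Section \ref{sec2} treats general linear units. Section \ref{sec3} applies the results to cooperative droop control. Section \ref{sec4} evaluates them on the data of \cite{Xiang}, and Section \ref{sec5} concludes. Three classical facts are recalled in the Appendix.

\section{Linear units on time-varying networks}\label{sec2}
\subsection{Dynamic model}
Let $E$ be the identity matrix, $e_k$ its $k$th column, $\one$ the vector of ones, and $z_+=\max(z,0)$. A \emph{unit} with $m$ ports is a finite-dimensional real system
\begin{equation}\label{unit}
\dot x=Ax+Bw,\qquad u=Cx+Fw,
\end{equation}
where $u\in\real^m$ contains the port voltages and $w\in\real^m$ the currents flowing into the unit. The vector $Cx$ contains the converter voltages. The diagonal matrix $F\ge0$ contains feeder resistances and may be zero. All controllers and all communication inside the unit are included in \eqref{unit}. Throughout, $(A,B)$ is controllable and $(C,A)$ is detectable. Set-points do not appear, because \eqref{unit} describes the difference of two trajectories with the same set-points. The impedance of the unit is $Z(s)=F+C(sE-A)^{-1}B$.

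A \emph{catalogue} is a finite set of unit types. A \emph{microgrid} of the catalogue consists of finitely many units of these types, with repetitions allowed. Their stacked states, voltages and currents are $X,U,W$, and $A,B,C,F$ also denote the stacked block diagonal matrices. The output currents $I=-W$ satisfy
\begin{equation}\label{net}
I=Y(t)U,\qquad Y=\sum_{k<l}G_{kl}(e_k-e_l)(e_k-e_l)^T+\sum_kG_{kk}e_ke_k^T .
\end{equation}
The branch conductances $G_{kl}(t)$ and shunt conductances $G_{kk}(t)$ are nonnegative, measurable and locally bounded. Any such $Y(\cdot)$ is called a \emph{network}. The loop is well posed, since $FY$ has nonnegative eigenvalues and $(E+FY)U=CX$.

A trajectory is \emph{growing} if $\limsup_{t\to\infty}t^{-1}\log\|CX(t)\|>0$. The catalogue is \emph{plug-and-play stable} if none of its microgrids has a growing trajectory on any network. This definition asks for no uniformity in the size or in the network.

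For a vector signal $f$, put $\|f\|_{p,T}=(\sum_k\int_0^T|f_k|^pdt)^{1/p}$, with the essential supremum for $p=\infty$. A unit is called \emph{$L^p$-passive} if
\begin{equation}\label{Lp}
\|u\|_{p,T}\le\|u+\rho w\|_{p,T}\qquad\text{for all }\rho>0,\ T>0
\end{equation}
along all trajectories with $x(0)=0$ and bounded measurable $w$. This says that the admittance is accretive in $L^p$ \cite{Kato}. For $p=2$ it is equivalent to $\int_0^Tu^Tw\,dt\ge0$, which is passivity.

The signal $v=u+\rho w$ is a source voltage applied through resistors $\rho$. It can be taken as the input, because
\begin{equation}\label{Arho}
\dot x=A_\rho x+B(F+\rho E)^{-1}v,\qquad A_\rho=A-B(F+\rho E)^{-1}C .
\end{equation}
Thus \eqref{Lp} states that every voltage divider $H_\rho:v\mapsto u$ has $L^p$ gain at most one.

\subsection{Stability analysis}
Two lemmas are needed. The first identifies currents that resistors can carry, and is an infinitesimal form of the classical link between majorization and pairwise transfers \cite{HLP}. A nonempty set $S$ of ports is an \emph{upper set} of $U$ if $U_k\ge0$ for all $k\in S$, and $U_k\ge U_l$ for all $k\in S$, $l\notin S$.

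\begin{lemma}\label{realize}
Let $U(t)\neq0$ and $I(t)$ be continuous and $P$-periodic. Suppose that, at every $t$, $\sum_{k\in S}I_k>0$ for all upper sets $S$ of $U$, and $\sum_{k\in S}I_k<0$ for all upper sets $S$ of $-U$. Then $I=Y(t)U$ for a continuous $P$-periodic network whose conductances are all positive.
\end{lemma}
\begin{IEEEproof}
Fix $t$. The matrices \eqref{net} with positive conductances form an open convex cone $\mathcal Y$ in the space of symmetric matrices. The map $Y\mapsto YU$ on that space has the right inverse
\begin{equation}\label{rinv}
d\mapsto\frac{dU^T+Ud^T}{U^TU}-\frac{(d^TU)UU^T}{(U^TU)^2}.
\end{equation}
Hence $\mathcal YU$ is an open convex cone. If it does not contain $I$, there is $\xi\ne0$ with $\xi^TI\le0\le\xi^TYU$ for all $Y\in\mathcal Y$. The second inequality gives $(\xi_k-\xi_l)(U_k-U_l)\ge0$ and $\xi_kU_k\ge0$. So for $c>0$ the sets $\{k:\xi_k>c\}$ and $\{k:\xi_k<-c\}$, when nonempty, are upper sets of $U$ and $-U$ respectively. Therefore
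\[
\xi^TI=\int_0^\infty\Big(\sum_{\xi_k>c}I_k-\sum_{\xi_k<-c}I_k\Big)dc>0,
\]
a contradiction.

Thus at each time $t_0$ some $Y_0\in\mathcal Y$ solves $I=YU$. Adding to $Y_0$ the matrix \eqref{rinv} with $d=I(t)-Y_0U(t)$ gives a continuous solution in $\mathcal Y$ near $t_0$. The solution set at each time is convex, so a partition of unity on $\real/P\mathbb Z$ joins the local solutions.
\end{IEEEproof}

\medskip
The second lemma is a variant of \cite[Lemma 2]{Aubrun}. In our application, different exponents may be served by different pairs of vectors. Moreover, a pair can only be repeated and rescaled, because these are the operations that linearity permits on trajectories.

\begin{lemma}\label{catalyst}
Let $0<q<1$, and let $(a_j,b_j)$ be finitely many pairs of vectors with entries in $\{0\}\cup\{q^l:l\in\mathbb Z\}$. Suppose that for every $p\in[1,\infty)$ some $j$ has $\|b_j\|_p<\|a_j\|_p$. Then there is a finite list of pairs $(\gamma a_j,\gamma b_j)$, with varying $j$ and $\gamma>0$ and with repetitions, whose concatenation $(a,b)$ satisfies $a\ne0$ and
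\begin{equation}\label{maj}
\sum_k(b(k)-c)_+\le\sum_k(a(k)-c)_+\qquad\text{for all }c\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Associate with a pair the Laurent polynomial whose coefficient of $y^l$ is the number of entries $q^l$ in the first vector minus their number in the second. For the polynomial $f_j$ of $(a_j,b_j)$,
\[
f_j(q^p)=\|a_j\|_p^p-\|b_j\|_p^p .
\]
Concatenation adds the polynomials, and scaling a pair by $q^l$ multiplies its polynomial by $y^l$. Discard the pairs with $f_j=0$, and scale the others so that $f_j$ is a polynomial with $f_j(0)\ne0$. By hypothesis $\max_jf_j>0$ on $(0,q]$. This also holds at $0$, by continuity and because no $f_j(0)$ vanishes.

Consequently $\sum_j(f_j)_+^2f_j>0$ on $[0,q]$. Approximate $(f_j)_+$ uniformly there by a polynomial with rational coefficients, square it, add a small positive rational, and clear denominators by a common factor. This gives integer polynomials $\pi_j$, positive on $\real$, such that
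\[
f=\sum_j\pi_jf_j>0\quad\text{on }[0,q].
\]

Let $d=\deg f$ and expand $f(y)/(1-y/q)=\sum_{l\ge0}s_l(y/q)^l$. Then $s_l=f(q)>0$ for $l\ge d$. We claim that the truncation $S_M(y)=\sum_{l\le M}s_l(y/q)^l$ is positive on $[0,\infty)$ for large $M$. For $y\ge q$,
\[
S_M(y)\ge(y/q)^d\Big((M-d+1)f(q)-\sum_{l<d}|s_l|\Big).
\]
On $[0,q]$, the continuous functions $S_M$, $M\ge d$, increase to a limit that is everywhere positive or $+\infty$. Compactness proves the claim.

By Proposition 1 there is $\nu$ such that $(1+y)^\nu S_M$ and all the $(1+y)^\nu\pi_j$ have nonnegative coefficients. Take as many copies of $(q^la_j,q^lb_j)$ as the coefficient of $y^l$ in $(1+y)^\nu\pi_j$. The concatenation $(a,b)$ has the polynomial $g=(1+y)^\nu f=\sum g_ly^l$, and $g(q)>0$ gives $a\neq0$. The terms omitted from $S_M$ are positive, so the power series $g(y)/(1-y/q)$ has nonnegative coefficients. This means $\sum_{k\le l}g_kq^k\ge0$ for all $l$, that is,
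\[
\sum_{b(k)\ge\theta}b(k)\le\sum_{a(k)\ge\theta}a(k)\qquad\text{for all }\theta>0 .
\]
Multiplying by $c\theta^{-2}$ and integrating over $\theta\ge c$ gives \eqref{maj} for $c>0$. The case $c=0$ follows by continuity.
\end{IEEEproof}

\begin{theorem}\label{main}
For a catalogue of units \eqref{unit}, the following are equivalent.
\begin{enumerate}
\item[a)] The catalogue is plug-and-play stable.
\item[b)] There is $p\in[1,\infty]$ such that every type is $L^p$-passive.
\item[c)] There are $p\in[1,\infty]$ and $c_0$ such that $\|CX(t)\|_p\le c_0\|X(0)\|_p$ for all its microgrids, all networks, all trajectories and all $t\ge0$.
\end{enumerate}
If they fail, some microgrid has a growing trajectory on a continuous periodic network whose conductances are all positive.
\end{theorem}
\begin{IEEEproof}
Clearly c) implies a).

\smallskip
\emph{b) implies c).} Fix a microgrid, a trajectory and $t_1>0$. By continuous dependence on $Y$, it suffices to prove the bound when all $G_{kk}\ge\epsilon>0$, with $c_0$ independent of $\epsilon$. Extend the trajectory to $[-1,0]$ by steering each unit from zero to its initial state, with an input that depends linearly on that state. Continue it on $[t_1,t_1+1]$ with $W=-U$. Put $J=[-1,0]\cup[t_1,t_1+1]$ and
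\[
\chi_1=\|U\|_{L^p(J)},\qquad\chi_2=\|U\|_{L^p[0,t_1]},\qquad\chi_0=\|U+W\|_{L^p(J)} .
\]
Then $\chi_0\le c_1\|X(0)\|_p$, where $c_1$ depends only on the catalogue and $p$.

For small $\rho\in(0,1)$, the matrix $E-\rho Y(t)$ is symmetric and entrywise nonnegative on $[0,t_1]$, with row sums at most $1-\rho\epsilon$. Its induced $p$-norm is therefore at most $1-\rho\epsilon$. On $J$, write $U+\rho W=(1-\rho)U+\rho(U+W)$. Applying \eqref{Lp} to all the units on $[-1,t_1+1]$ gives
\[
\|(\chi_1,\chi_2)\|_p\le\big\|\big((1-\rho)\chi_1+\rho\chi_0,\ (1-\rho\epsilon)\chi_2\big)\big\|_p .
\]
This forces $\chi_1\le\chi_0$. On $[t_1,t_1+1]$ each unit has $Cx=(E+F)u$, and $u(t_1+\cdot)$ belongs to a finite-dimensional space of continuous functions that depends only on its type. Hence $\|CX(t_1)\|_p\le c_2\chi_1\le c_1c_2\|X(0)\|_p$, with $c_2$ also depending only on the catalogue and $p$.

\smallskip
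It remains to construct the periodic network when b) fails.

\emph{Step 1: finitely many test trajectories.} Let $\mathcal P_\rho$ be the set of exponents for which all types satisfy \eqref{Lp} with this particular $\rho$. The norm of a bounded signal on $[0,T]$ is continuous in $p\in[1,\infty]$, so $\mathcal P_\rho$ is compact. Since $\|u+\rho w\|_{p,T}$ is convex in $\rho$, the sets $\mathcal P_\rho$ shrink as $\rho$ decreases. Their intersection is empty, so one of them is empty. Fix that $\rho$.

Suppose some $A_\rho$ has an eigenvalue with positive real part. That unit is then unstable on $Y=E/\rho$, and it remains so after small branch conductances are added. By detectability it has a growing trajectory, and we are done. So assume that every $e^{A_\rho t}$ grows at most polynomially.

For each $p$, some type has a zero-state trajectory with $\|v\|_{p,T}<\|u\|_{p,T}$. Extend its signals by zero to $t<0$, and replace them by their averages over $[t-\epsilon,t]$. This gives a continuous zero-state trajectory and does not increase the norm of $v$. The averages of $u$ converge to $u$ almost everywhere, so the strict inequality survives for small $\epsilon$. Next continue the input $v$ by a short linear ramp to zero, and keep it zero afterwards. The inequality then holds for all sufficiently large $T$.

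The inequality also persists for nearby exponents. By compactness there are a common $T$ and finitely many trajectories $(x_j,u_j,v_j)$, zero for $t\le0$, with $v_j$ continuous and supported in $[0,T]$, such that
\begin{equation}\label{gap}
\min_{1\le p\le\infty}\ \max_j\ \big(\|u_j\|_{p,T}-\|v_j\|_{p,T}\big)>0 .
\end{equation}
Since $\|f\|_{p,T}\le\max(1,mT)\|f\|_{\infty,T}$, property \eqref{gap} survives uniformly small changes of the signals on $[0,T]$.

\emph{Step 2: growth and periodicity.} For $\sigma>0$ and an integer multiple $P$ of $T$, define
\[
\tilde x_j(t)=\sum_{l\in\mathbb Z}e^{-\sigma(t+lP)}x_j(t+lP),
\]
and define $\tilde u_j,\tilde v_j$ in the same way. The series converge locally uniformly, because the signals vanish for $t\le0$ and grow at most polynomially. The sums are continuous and $P$-periodic. By superposition, $e^{\sigma t}(\tilde x_j,\tilde u_j,\tilde v_j)$ is a trajectory of the unit. Also $\tilde v_j=0$ on $[T,P]$. Choose first $\sigma$ small and then $P$ large. Then $(\tilde u_j,\tilde v_j)$ is uniformly close to $(u_j,v_j)$ on $[0,T]$, so these pairs satisfy \eqref{gap}.

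\emph{Step 3: quantization.} Divide $[0,P)$ into half-open cells of length $h$, where $T/h$ is an integer, and take $q\in(0,1)$. Form vectors $a_j,b_j$ with one entry for each port and each cell in $[0,T)$. The entry of $a_j$ is the infimum on the cell of the modulus of that component of $\tilde u_j$, rounded down to a power of $q$. The entry of $b_j$ is the corresponding supremum for $\tilde v_j/q$, rounded up to a power of $q$. Zeros are left unchanged.

For $h$ small and $q$ close to one, the step functions with these values still satisfy \eqref{gap}. Their norms are $h^{1/p}\|a_j\|_p$ and $h^{1/p}\|b_j\|_p$. Lemma \ref{catalyst} therefore supplies a list of indices and scales $(j,\gamma)$, with concatenation $(a,b)$.

\emph{Step 4: the microgrid.} For every $(j,\gamma)$ in the list, each of the two signs, and every $l=0,\dots,P/h-1$, take one unit running the trajectory $\pm\gamma e^{\sigma t}\tilde x_j(t+lh)$. Write the stacked signals $u$ and $v$ as $e^{\sigma t}\tilde U$ and $e^{\sigma t}\tilde V$. At any time $t$, the points $t+lh$ meet each cell exactly once modulo $P$, and both signs are present. Hence $\max_k\tilde U_k>0$, and for all $c\ge0$,
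\[
\sum_k(\tilde V_k/q-c)_+\le\sum_k(b(k)-c)_+\le\sum_k(a(k)-c)_+\le\sum_k(\tilde U_k-c)_+ .
\]
Let $S$ be an upper set of $\tilde U(t)$ and take $c=\min_{k\in S}\tilde U_k$. Then
\[
\frac1q\sum_{k\in S}\tilde V_k\le|S|c+\sum_k(\tilde V_k/q-c)_+\le|S|c+\sum_k(\tilde U_k-c)_+=\sum_{k\in S}\tilde U_k .
\]
The output currents are $e^{\sigma t}\tilde I$ with $\tilde I=(\tilde U-\tilde V)/\rho$, so
\[
\sum_{k\in S}\tilde I_k\ge\frac{1-q}{\rho}\sum_{k\in S}\tilde U_k>0 .
\]
The same argument applies to $(-\tilde U,-\tilde I)$. Lemma \ref{realize} gives a continuous periodic network with positive conductances and $\tilde I=Y(t)\tilde U$. The chosen trajectories thus solve the closed loop. Their converter voltages are $e^{\sigma t}(E+FY)\tilde U$, so the solution is growing.
\end{IEEEproof}

\medskip
The network just constructed is dense. Without feeder resistances, breakers on a single bus can replace it.

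\begin{corollary}\label{cor}
The following hold for a catalogue of units \eqref{unit}.
\begin{enumerate}
\item[P1)] It is plug-and-play stable if and only if every subcatalogue of at most two types is.
\item[P2)] Suppose that $F=0$ for all types and that b) fails. Join each port to one bus through a breaker and a conductance $g$, and let the bus carry a constant load conductance $g_0$. For some microgrid and some $g,g_0>0$, a periodic operation of the breakers produces a growing trajectory.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
P1) By Proposition 2 applied to the maps $H_\rho$, the exponents of each type form an interval. Finitely many pairwise intersecting intervals have a common point.

P2) Let $Y(t)$ be the periodic network of Theorem \ref{main}. Put $\kappa=g_0/g$, $Y_k=e_ke_k^T$ and $Y_{kl}=(e_k-e_l)(e_k-e_l)^T+\kappa(Y_k+Y_l)$. Closing no breaker, breaker $k$ alone, or breakers $k$ and $l$ gives the conductance matrices
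\[
0,\qquad\frac{g\kappa}{1+\kappa}Y_k,\qquad\frac{g}{2+\kappa}Y_{kl}.
\]
For small $\kappa$, all coefficients in
\[
Y(t)=\sum_{k<l}G_{kl}Y_{kl}+\sum_k\Big(G_{kk}-\kappa\sum_{l\ne k}G_{kl}\Big)Y_k
\]
are positive, where $G_{lk}=G_{kl}$. So for large $g$, $Y(t)$ is a convex combination of the breaker configurations, with continuous weights. Use these weights as duty ratios on a fine partition of the period. Since $A-BYC$ is affine in $Y$, the monodromy matrix converges to that of $Y(t)$ as the partition is refined. It therefore eventually has an eigenvalue of modulus greater than one. The corresponding Floquet solution has $CX\not\equiv0$ by detectability, so its real or imaginary part is growing.
\end{IEEEproof}

\subsection{Steady state}
The steady state required of a unit restricts its exponent. A unit \emph{shares current exactly} with ratings $a_1,\dots,a_m>0$ if the currents $w$ occurring at its equilibria form the line spanned by $a=\mathrm{col}(a_1,\dots,a_m)$. The next proof reduces the question to norm-one projections onto hyperplanes of $\ell_p$. Their rigidity is classical \cite{Randri}, and the case needed is proved here.

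\begin{lemma}\label{rigid}
Let an $L^p$-passive unit share current exactly with ratings $a$. Then $\mathcal H=C\ker A$ is a hyperplane and
\begin{equation}\label{proj}
\|h\|_p\le\|h+ca\|_p\qquad\text{for all }h\in\mathcal H,\ c\in\real .
\end{equation}
If $m\ge3$ and $p\ne2$, then $p=1$ and there is $k$ such that $\mathcal H=e_k^\perp$ and $a_k\ge\sum_{l\ne k}a_l$.
\end{lemma}
\begin{IEEEproof}
By controllability, the equilibria $(x,w)$ form a space of dimension $m$. Their currents span a line, so $\dim\ker A=m-1$. By detectability $C$ is injective on $\ker A$. Thus $\mathcal H=b^\perp$ for some $b\neq0$.

Steer the unit from zero to an equilibrium with port values $(\bar u,\bar w)$ and hold it there. The running integral of this trajectory is a zero-state trajectory with port values $t(\bar u,\bar w)+O(1)$. Letting $T\to\infty$ in \eqref{Lp} gives $\|\bar u\|_p\le\|\bar u+\rho\bar w\|_p$. If $(u^0,a)$ are the port values of one equilibrium, apply this to $(h+cu^0/\rho,\ ca/\rho)$ and let $\rho\to\infty$. This gives \eqref{proj}. Now let $m\ge3$.

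i) $1<p<\infty$. With $\phi(z)=|z|^{p-1}\sgn z$, differentiation of \eqref{proj} at $c=0$ gives $\sum_ka_k\phi(h_k)=0$ on $\mathcal H$. No $b_k$ vanishes, since otherwise $e_k\in\mathcal H$. Put $c_k=a_k/\phi(b_k)\ne0$. Then $\sum c_k\phi(y_k)=0$ whenever $\sum y_k=0$. The choices $y=e_k-e_l$ show that all $c_k$ are equal. The choice $y=e_1+e_2-2e_3$ then gives $2^{p-1}=2$, so $p=2$.

ii) $p=\infty$. Since $a$ is positive, \eqref{proj} forces $\max_kh_k=-\min_kh_k$ on $\mathcal H$. So $\mathcal H$ lies in the union of the hyperplanes $h_k+h_l=0$, $k\ne l$, and hence equals one of them. It then contains a coordinate vector, which contradicts the equality just obtained.

iii) $p=1$. Here \eqref{proj} gives
\begin{equation}\label{ell1}
\Big|\sum_la_l\sgn h_l\Big|\le\sum_{h_l=0}a_l\qquad\text{for }h\in\mathcal H .
\end{equation}
Suppose $b$ has two nonzero entries, and let $k$ be a third index. There are $h,h'\in\mathcal H$ such that $h_k$ is the only zero entry of $h$, and $h'_k=1$. For small $\epsilon>0$, the vectors $h\pm\epsilon h'$ have no zero entries and their signs differ only at $k$. Then \eqref{ell1} gives $a_k=0$, which is false. Hence $\mathcal H=e_k^\perp$ for some $k$, and $h=\one-e_k$ in \eqref{ell1} gives the stated inequality.
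\end{IEEEproof}

\begin{theorem}\label{converse}
Suppose a catalogue of units \eqref{unit} satisfies one of the following.
\begin{enumerate}
\item[1)] Some type shares current exactly, and each of its ratings is less than half of their sum.
\item[2)] Every type is reciprocal, that is, $Z=Z^T$. This includes all single-port units.
\end{enumerate}
Then the catalogue is plug-and-play stable if and only if every type is passive.
\end{theorem}
\begin{IEEEproof}
Sufficiency is Theorem \ref{main} with $p=2$. For necessity, let $p$ be the common exponent given by that theorem. In case 1) the sharing type has $m\ge3$, and Lemma \ref{rigid} gives $p=2$. In case 2), the transfer matrix $E-\rho(Z+\rho E)^{-1}$ of $H_\rho$ is symmetric. The adjoint of $H_\rho$ on $[0,T]$ is therefore $H_\rho$ conjugated by time reversal. So $H_\rho$ is also a contraction for the conjugate exponent $p'$, and by Proposition 2 for the exponent $2$.
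\end{IEEEproof}

\medskip
Neither the range of exponents in Theorem \ref{main} nor the threshold in Theorem \ref{converse} can be improved.

\begin{theorem}\label{sharp}
1) For every $p\in[1,\infty]$ there is a two-port unit that is $L^r$-passive for $r=p$ and for no other $r$.

2) For any $m\ge2$ positive ratings with $a_1\ge\sum_{l>1}a_l$, some plug-and-play stable unit shares current exactly with these ratings and is not passive.
\end{theorem}
\begin{IEEEproof}
For a positive vector $a$ and a nonzero nonnegative vector $b$, consider
\begin{equation}\label{rankone}
\dot u=-ab^Tu+w,\qquad Q=E-\frac{ab^T}{b^Ta}.
\end{equation}
These are converters with unit output capacitors whose currents droop with the weighted voltage $b^Tu$. The unit shares current exactly, and $\mathcal H=b^\perp$. It is $L^r$-passive if and only if $\|Q\|_r\le1$. Necessity is \eqref{proj}. Conversely, $e^{-ab^Tt}$ is a convex combination of $E$ and $Q$, so the kernel $\rho^{-1}e^{-t/\rho}e^{-ab^Tt}$ of $H_\rho$ then has integrated norm at most one.

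1) Take $a=\mathrm{col}(1,2^{1-1/p})$ and $b=\mathrm{col}(1,2^{1/p})$. Then $b^Ta=3$ and $3Q=\mathrm{col}(b_2,-b_1)\,[a_2,-a_1]$, so $\|Q\|_r=\|b\|_r\|a\|_{r'}/3$. By H\"older's inequality this is at least one, with equality exactly when $r=p$.

2) Take $b=e_1$. Then $\|Q\|_1=\max(1,\sum_{l>1}a_l/a_1)=1$. On the other hand $\|Q\|_2>1$, because $Q$ is a projection that is not orthogonal.
\end{IEEEproof}

\begin{remark}
Two units from part 1) with different exponents are each stable in any number and on any network, yet some mixture of them is unstable. The unit in part 2) is a master--slave scheme. Such a scheme can avoid passivity only if one converter is at least as large as all the others together.
\end{remark}

\section{Distributed current sharing control}\label{sec3}
A \emph{cluster} is a group of $n\ge2$ converters under the control law of \cite{Xiang},
\begin{equation}\label{xiang}
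D\dot I^m=-I^m+I,\qquad\dot\Theta=-\Psi L\Upsilon^{-1}I^m,\qquad U=\Theta-(R+\Phi L\Upsilon^{-1})I^m .
\end{equation}
Here $I^m$ is the filtered output current, $\Theta$ is the integrator state, and $L$ is the Laplacian of a connected undirected communication graph with positive weights. The diagonal matrices $D,R,\Upsilon,\Phi,\Psi$ contain the filter constants $\tau_k>0$, droop resistances $R_k>0$, ratings $I_k^{max}>0$, proportional gains $\alpha_k\ge0$ and integral gains $\beta_k>0$. Define
\[
K=\Psi L\Upsilon^{-1},\qquad N=R+\Phi L\Upsilon^{-1}-KD,\qquad\eta=\Theta-KDI^m .
\]
Then \eqref{xiang} becomes
\begin{equation}\label{normal}
\dot\eta=-KI,\qquad D\dot I^m=-I^m+I,\qquad U=\eta-NI^m .
\end{equation}
The quantity $\one^T\Psi^{-1}\eta=\one^T\Psi^{-1}\Theta$ is conserved and plays the role of the set-point. The difference of two trajectories with the same value of it has $\eta\in\range K$.

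On the state space $\range K\times\real^n$, with $w=-I$, system \eqref{normal} is a unit with $F=0$. It is controllable because its two blocks are controllable and have disjoint spectra. It is detectable because a state $(\eta,0)$ has output $\eta$. It shares current exactly with ratings $\Upsilon\one$, and
\begin{equation}\label{Z}
Z(s)=\frac Ks+N(E+sD)^{-1},\qquad\mathcal H=(\Psi^{-1}\one)^\perp .
\end{equation}

\subsection{Stability analysis}
\begin{theorem}\label{cluster}
A cluster is passive if and only if all of the following hold:
\begin{enumerate}
\item[c1)] $\beta_kI_k^{max}$ is the same for all $k$;
\item[c2)] $\alpha_k\tau_kI_k^{max}$ is the same for all $k$;
\item[c3)] $N+N^T$ is positive semidefinite.
\end{enumerate}
A catalogue containing a cluster with $n\ge3$ is plug-and-play stable if and only if that cluster satisfies c1)--c3) and all the other types, if any, are passive.
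\end{theorem}
\begin{IEEEproof}
Let the cluster be passive. By Proposition 3, $Z(\jj\omega)+Z(\jj\omega)^*\ge0$ for real $\omega\ne0$. This matrix is $(K-K^T)/(\jj\omega)+O(1)$ as $\omega\to0$ from either side, so $K=K^T$. On a connected graph, this is equivalent to c1). The integrator terms now cancel, and congruence by $E+\jj\omega D$ gives
\[
N+N^T-\jj\omega(DN-N^TD)\ge0\qquad\text{for all }\omega\neq0.
\]
Hence $DN$ is symmetric and c3) holds. Since $DR$ and $DKD$ are symmetric, the symmetry of $DN$ is equivalent to that of $D\Phi L\Upsilon^{-1}$, which is c2).

Conversely, assume c1)--c3). Then $K$ is a positive multiple of $\Upsilon^{-1}L\Upsilon^{-1}\ge0$. The matrix $M=DN$ is symmetric and solves the Lyapunov equation $D^{-1}M+MD^{-1}=N+N^T$, so $M\ge0$. With $K^\dagger$ the pseudoinverse, put
\[
\mathcal V=\tfrac12\eta^TK^\dagger\eta+\tfrac12(I^m)^TMI^m\ge0 .
\]
For $\eta\in\range K$, \eqref{normal} gives
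\begin{equation}\label{diss}
\dot{\mathcal V}=-U^TI-(I^m)^TNI^m\le-U^TI,
\end{equation}
which proves passivity.

Finally, the hyperplane in \eqref{Z} is not a coordinate hyperplane. For $n\ge3$, Lemma \ref{rigid} therefore excludes every $p\ne2$, whatever the ratings. Theorem \ref{main} gives the last assertion.
\end{IEEEproof}

\medskip
The necessity part may use many clusters that do not communicate with each other. For identical converters, the limit c3) already appears in a single cluster. Let the common parameters be $\tau,r,I^{max},\alpha,\beta$, and put
\[
\mu(\lambda)=\frac{\tau\beta\lambda}{rI^{max}+\alpha\lambda}.
\]
For every constant $Y>0$ such a cluster is semistable at all gains, as in \cite[Theorem 1]{Xiang}. Indeed, its characteristic pencil $\tau Y^{-1}s^2+(Y^{-1}+rE+\alpha L/I^{max})s+\beta L/I^{max}$ has two positive definite coefficients and a positive semidefinite constant term. The instability below is thus caused entirely by the variation of $Y$.

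\begin{theorem}\label{connected}
Consider a microgrid consisting of one cluster of identical converters.
\begin{enumerate}
\item[1)] If $\mu(\lambda_{\max}(L))\le1$, no network produces a growing trajectory.
\item[2)] Let $n\ge3$, and let $L$ have an eigenvector $\zeta$, with eigenvalue $\lambda$, whose entries are the $n$ distinct $n$th roots of unity. If
\begin{equation}\label{thr}
\mu(\lambda)>\frac{1+\sin(\pi/n)}{1-\sin(\pi/n)},
\end{equation}
then some continuous periodic network with positive conductances produces a growing trajectory.
\item[3)] Let $\Delta\ge2$ be an integer. Growing trajectories are absent for all networks and all connected unit-weight communication graphs of maximum degree at most $\Delta$ if and only if
\begin{equation}\label{rule}
2\Delta(\tau\beta-\alpha)\le rI^{max}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Conditions c1) and c2) are automatic, and the hypothesis gives $N=rE+(\alpha-\tau\beta)L/I^{max}\ge0$. Apply Theorems \ref{cluster} and \ref{main}.

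2) Write $\mu=\mu(\lambda)$ and $z_0=r+\alpha\lambda/I^{max}$. Then $Z(s)\zeta=z(s)\zeta$, where
\begin{equation}\label{zs}
z(s)=z_0\frac{\tau s+\mu}{\tau s(1+\tau s)}.
\end{equation}
At $\tau s=\jj\sqrt\mu$, the number $-z_0/z=(\mu-1-2\jj\sqrt\mu)/(\mu+1)$ has modulus one. By \eqref{thr} its real part exceeds $\sin(\pi/n)$. By continuity there is $s=\sigma+\jj\omega$, with $\sigma,\omega>0$, such that
\begin{equation}\label{angle}
\varphi=\arg(-1/z(s))\quad\text{satisfies}\quad|\varphi|<\frac\pi2-\frac\pi n .
\end{equation}
The cluster has a trajectory with voltages $e^{\sigma t}\tilde U$ and output currents $e^{\sigma t}\tilde I$, where
\[
\tilde U=\mathrm{Re}(e^{\jj\omega t}\zeta),\qquad\tilde I=\mathrm{Re}(-e^{\jj\omega t}\zeta/z(s)).
\]
The vector $\tilde U$ is nonzero and has zero sum. An upper set $S$ therefore consists of $l<n$ of the equally spaced points $e^{\jj\omega t}\zeta_k$, namely $l$ points nearest to $1$. They form an arc whose middle angle $\psi$ satisfies $|\psi|\le\pi/n$. Hence
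\[
\sum_{k\in S}\tilde I_k=\frac{\sin(l\pi/n)}{|z(s)|\sin(\pi/n)}\cos(\psi+\varphi)>0 .
\]
A shift by half a period gives the condition for $-\tilde U$. Lemma \ref{realize} supplies the network.

3) Condition \eqref{rule} is $\mu(2\Delta)\le1$. It is sufficient by 1), since $\mu$ is increasing and $\lambda_{\max}(L)\le2\Delta$. Suppose it fails, and take a large $n$ divisible by $4$. Join $k$ to $k\pm d$ modulo $n$ for the first $\lfloor\Delta/2\rfloor$ odd numbers $d$, and also to $k+n/2$ if $\Delta$ is odd. This graph is connected and $\Delta$-regular. Since $n/2-1$ is coprime to $n$, the eigenvector $\zeta_k=e^{2\pi\jj k(n/2-1)/n}$ has the form required in 2). Its eigenvalue is $\sum_d(2+2\cos(2\pi d/n))$, plus $2$ if $\Delta$ is odd. This tends to $2\Delta$, so \eqref{thr} holds for large $n$.
\end{IEEEproof}

\begin{remark}
For unit-weight complete graphs and odd rings, part 2) applies to $\lambda_{\max}(L)$. The critical value of $\mu$ for each such graph thus lies between $1$ and $1+O(1/n)$. The angle in \eqref{angle} is the one that bounds the eigenvalues of Markov generators on $n$ states \cite{Dmitriev}. In effect, the varying resistors imitate a directed coupling.
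\end{remark}

\subsection{Steady state}
A varying network generally has no equilibrium. When the network is bounded and always loaded, the conditions of Theorem \ref{cluster} give a unique asymptotic response instead. The set-point is arbitrary in the following result.

\begin{corollary}\label{steady}
Let system \eqref{xiang} satisfy c1)--c3), and let $I=Y(t)U$ with $y_0E\le Y(t)\le y_1E$ for some $y_0,y_1>0$. Then all trajectories are bounded, and any two with the same value of $\one^T\Psi^{-1}\Theta$ approach each other exponentially. If $Y(t)\to Y_\infty$, then for every $k$,
\[
\frac{I_k(t)}{I_k^{max}}\to\frac{\one^T\Psi^{-1}\Theta(0)}{\one^T\Psi^{-1}(Y_\infty^{-1}+R)\Upsilon\one}.
\]
\end{corollary}
\begin{IEEEproof}
Let $u^*=\one^T\Psi^{-1}\Theta(0)/\one^T\Psi^{-1}\one$ and $X=\mathrm{col}(\eta-u^*\one,I^m)$. With the matrices of the unit \eqref{normal},
\[
\dot X=(A-BY(t)C)X-u^*BY(t)\one .
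\]
Consider first the homogeneous equation. Choose $J$ such that $A_J=A-JC$ is Hurwitz, and $\Pi>0$ with $A_J^T\Pi+\Pi A_J=-E$. Since $\dot X=A_JX+(J-BY)CX$ and $Y$ is bounded, there is $c>0$ with
\[
\frac d{dt}X^T\Pi X\le-\tfrac12\|X\|_2^2+c\|CX\|_2^2 .
\]
By \eqref{diss}, $\dot{\mathcal V}\le-y_0\|CX\|_2^2$. So $\mathcal V+(y_0/c)X^T\Pi X$ is a strict quadratic Lyapunov function, and the homogeneous equation is uniformly exponentially stable. The first two claims follow because the forcing is bounded.

If $Y(t)\to Y_\infty$, the deviation from the equilibrium for $Y_\infty$ obeys the same equation with a forcing that tends to zero, so it tends to zero. At that equilibrium $I=r_c\Upsilon\one$ and $\Theta=r_c(Y_\infty^{-1}+R)\Upsilon\one$ for a scalar $r_c$. The conserved quantity determines $r_c$, which is the ratio found in \cite{Xiang} for constant networks.
\end{IEEEproof}

\section{Numerical example}\label{sec4}
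Take the controller data of \cite{Xiang}: $\tau=0.01$\,s, $r=0.1\,\Omega$, $I^{max}=30$\,A, $\alpha=0$ and $\beta=100$. Then $\mu(\lambda)=\lambda/3$. Table \ref{tab} evaluates Theorem \ref{connected} for three unit-weight communication graphs. The entries are computed from the formulas for model \eqref{xiang}, and no simulation is involved.

\begin{table}[htp]
\caption{The same converters on three communication graphs}\label{tab}
\centering
\begin{tabular}{l|c|c|c|l}
\hline
Graph & $\lambda_{\max}$ & $\mu$ & Bound in \eqref{thr} & Outcome\\
\hline
Triangle & $3$ & $1$ & $13.93$ & stable on every network\\
Complete, $n=8$ & $8$ & $2.667$ & $2.240$ & unstable on some periodic network\\
Ring, $n=23$ & $3.981$ & $1.327$ & $1.315$ & unstable on some periodic network\\
\hline
\end{tabular}
\end{table}

The triangle is the example of \cite{Xiang}. It lies exactly on the boundary of c3), so Corollary \ref{steady} covers arbitrarily fast changes of its lines and loads.

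For eight converters on the complete graph, $s=5+170\jj$ in \eqref{zs} gives $|\varphi|\approx65.4^\circ$, below the limit $67.5^\circ$ in \eqref{angle}. Some periodic resistive network therefore sustains a $27$\,Hz oscillation that grows like $e^{5t}$, although every frozen network gives a semistable system. By \eqref{rule}, the largest integral gain that is safe on all communication graphs of maximum degree two is $\beta=75$.

\section{Conclusion}\label{sec5}
For linear units in arbitrary numbers on freely varying resistive networks, stability is equivalent to $L^p$-passivity with a common exponent. Exact current sharing without a dominant converter forces that exponent to be two, so in this setting a passivity requirement excludes no stable design. Applied to cooperative droop control, the results give stability conditions for a general time-varying $Y$ that cannot be weakened once clusters of three or more converters may be interconnected in any number.

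The general necessity proof gives no bound on the number of units or on the rate of variation. If the size is fixed, the rate is limited, or only the loads vary, the criterion remains sufficient but is not claimed to be necessary. Line inductances between units and constant power loads lie outside the model.

\appendix
The following classical results are used.

\noindent\textbf{Proposition 1} (Poincar\'e, P\'olya; see \cite[Section 2.24]{HLP})\textbf{.} If a real polynomial $f$ is positive on $[0,\infty)$, then $(1+y)^\nu f(y)$ has nonnegative coefficients for all sufficiently large integers $\nu$.

\noindent\textbf{Proposition 2} (Riesz--Thorin \cite{Bergh})\textbf{.} A linear operator that is a contraction on $L^{p_0}$ and on $L^{p_1}$ is a contraction on $L^p$ for every $p$ between $p_0$ and $p_1$. This holds for real scalars too, since complexification preserves the norm of an operator from $L^p$ to $L^p$.

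\noindent\textbf{Proposition 3} (\cite{Willems})\textbf{.} The impedance of a passive finite-dimensional linear system satisfies $Z(\jj\omega)+Z(\jj\omega)^*\ge0$ whenever $\omega$ is real and $\jj\omega$ is not a pole.

\end{document}
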